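\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}\newcommand{\cR}{\mathcal R}\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}\newcommand{\cO}{\mathcal O}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\gap}{\mathsf{gap}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sym}{sym}\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\diag}{diag}

\title{\bf On Global Convergence of Stochastic Primal-Dual Search for\\ Noncommutative Generalized Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
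We study the stochastic generalized Hebbian algorithm (SGHA) for the online generalized eigenvalue problem. Chen, Li, Yang, Haupt and Zhao gave an asymptotic sample complexity for one eigenvector of a commuting pair $(A,B)$, and left the general case open. We prove a global, finite-sample guarantee for any number of eigenvectors and without commutativity. The samples need only two moments and an excitation condition, which Gaussian data satisfy and which a small mean-zero perturbation enforces for any data. The leading term of the sample complexity has no logarithmic factor and is minimax optimal up to a constant. The remaining term is quadratic in the inverse eigengap and, for a given noise level, depends on the dimension at most through logarithms. We also prove a gap-free bound. The main tool is a regularity property of the mean flow: near a point of suboptimality $\Delta$, its derivatives stay polylogarithmically bounded for a time of order nearly $1/\Delta$.
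\end{abstract}

\section{Introduction}

Canonical correlation analysis (CCA), Fisher discriminant analysis and sufficient dimension reduction all lead to the generalized eigenvalue (GEV) problem
\begin{equation}\label{gev}
X^*\in\mathop{\rm argmin}_{X\in\RR^{d\times r}}\ -\tr(X^\top AX)\quad\text{subject to}\quad X^\top BX=I_r,
\end{equation}
where $A$ is symmetric, $B\succ0$ and $r<d$. In the online setting we see only independent unbiased samples $A^{(k)}$ and $B^{(k)}$, so we can neither invert $B$ nor project onto the constraint. Chen et al.\ \cite{chen} take a stochastic gradient step on the Lagrangian and read the multiplier off the KKT conditions. The recursion they analyze, SGHA, is
\begin{equation}\label{sgha}
X^{(k+1)}=X^{(k)}+\eta F_k(X^{(k)}),\qquad F_k(X)=(I_d-B^{(k)}XX^\top)A^{(k)}X .
\end{equation}
Their main theorem assumes that $r=1$ and $AB=BA$. By diffusion approximation, it gives squared error $\epsilon$ with probability $5/8$ after asymptotically
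\begin{equation}\label{old}
N\asymp\frac{\phi\,\mu_{\max}}{\epsilon\,\mu_1\,\mu_{\min}^2\,\gap^2}\log\frac{\phi}{\epsilon\,\mu_{\min}\,\gap}
\end{equation}
iterations. Here $\phi=\EE\|B^{1/2}F_k(X^*)\|^2$, $\mu_1$ is the eigenvalue of $B$ belonging to $X^*$, and $\mu_{\min},\mu_{\max}$ are the extreme ones among the others. Their argument tracks ratios of powers of coordinates in a common eigenbasis. Without such a basis, the direction of escape from an unstable equilibrium changes with the noisy multiplier. They suspected that this obstacle belongs to the proof and not to the algorithm.

We confirm this. Let $\mu=\lambda_{\min}(B)$, let $\sigma_*^2=\EE\|F_k(X^*)\|^2\le\phi/\mu$, and let $\sigma^2$ bound the second moments of the samples. Under Assumptions~\ref{a1} and~\ref{a2}, for every $r$ and without commutativity, we show the following.
\begin{itemize}
\item \emph{With a decreasing step size, SGHA has squared error $\epsilon$ with probability $1-2\delta$ after}
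\begin{equation}\label{new}
N\le\frac{C\,\sigma_*^2}{\delta\,\epsilon\,\mu\,\gap^2}+\frac{\Lambda^c\,\sigma^2}{\epsilon^{2/3}\,\gap^2}
\end{equation}
\emph{iterations, even if it starts at an unstable equilibrium} (Theorem~\ref{main}). The constants $C,c$ are universal. The factor $\Lambda$ collects $r$, $1/\delta$, the conditioning, the excitation constant and a logarithm; it does not depend on $\epsilon$.
\item \emph{With no eigengap, SGHA reaches suboptimality $\Delta$ in $\Lambda^c\sigma^2/\Delta^2$ iterations} (Theorem~\ref{free}).
\end{itemize}
For constant $\delta$, no estimator improves the first term of \eqref{new} in the worst case (Proposition~\ref{lower}). In the setting of \eqref{old}, with $A\succ0$ and $\mu_{\min}\le\mu_1\le\mu_{\max}$, that term removes both the logarithm and the ratio $\mu_{\max}/\mu_1$.

The closest later work treats $r=1$ with other algorithms. Bhatia et al.\ \cite{genoja} prove a global $\widetilde O(1/N)$ rate for Gen-Oja, a two-time-scale method. Their samples are bounded, and their bound has extra polynomial factors of $d$. They list a dimension-free bound, the case $r>1$ and the gap-free case as open directions; we obtain all three for SGHA. Li and Jordan \cite{lj} prove a near-optimal local rate for a scaled gradient method under sub-Weibull noise. The global rate they state, with injected noise, is $\widetilde O(\sqrt{d/N})$ in squared error. Gao et al.\ \cite{gao} solve streaming top-one CCA given an estimate of the top correlation. To our knowledge, \eqref{new} is the first bound for \eqref{gev} with general $r$ and $O(dr)$ working memory that is global and has an optimal leading term. Section~\ref{disc} covers other related work.

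\medskip\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Frobenius norm and the multilinear norms it induces, $\|\cdot\|_2$ for the spectral norm, $\BB(X,\rho)$ for a closed ball, and $\Pi_X$ for the orthogonal projector onto the column space of $X$. The eigenvalues of $B^{-1/2}AB^{-1/2}$ are $\beta_1\ge\dots\ge\beta_d$, and
\[
\gap=\beta_r-\max\{\beta_{r+1},0\},\qquad \dist(X)=\min_{\Psi^\top\Psi=I_r}\|B^{1/2}(X\Psi-X^*)\|.
\]
Throughout, $\Lambda\ge\kappa r$ is a parameter, with $\kappa$ as in Assumption~\ref{a1}. We write $a\lesssim b$ if $a\le\Lambda^cb$ for a universal exponent $c$, and $\cO(b)$ for a term of norm $\lesssim b$. A quantity is \emph{small} if it is at most $\Lambda^{-c}$ for a sufficiently large universal $c$. An exponent may depend on exponents fixed earlier, but never on a parameter that is still free.

\section{Landscape of the Mean Flow}

Let $F(X)=AX-BXX^\top AX$, and let $\Phi_t$ be the flow of $\dot X=F(X)$.

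\begin{assumption}\label{a1}
$A$ is invertible, $B\succ0$ and $X^{(0)\top}AX^{(0)}\succ0$. The number $\kappa\ge2$ bounds the spectral norms of $A^{\pm1}$, $B^{\pm1}$, $X^{(0)}$ and $(X^{(0)\top}AX^{(0)})^{-1}$.
\end{assumption}

If $A\succ0$, every full-rank $X^{(0)}$ qualifies. Some positivity is necessary: for $B=I$, $A\prec0$ and $r=1$ we have $\frac d{dt}\|x\|^2=2x^\top Ax(1-\|x\|^2)$, so the constraint repels the flow. Any symmetric $A$, such as that of CCA, is covered by adding to $A^{(k)}$ a multiple $s$ of an extra independent sample of $B$, with $A+sB\succ0$. This changes neither $X^*$ nor $\beta_r-\beta_{r+1}$. All other constants then refer to the shifted problem.

\subsection{A Potential and a Barrier}

Define
\[
f(X)=\tr(X^\top BX)-\log\det(X^\top AX)+\sum_{i\le r}\log\beta_i-r,\qquad h(X)=\min\{\lambda_{\min}(X^\top AX),\kappa^{-2}\},
\]
with $f=\infty$ unless $X^\top AX\succ0$. For $B=I$, $f$ is essentially the energy of \cite{zl} and the information criterion of \cite{mh}, and we claim no novelty for it. Assumption~\ref{a1} gives $\beta_r\ge\kappa^{-2}$, $f(X^{(0)})\le2r\kappa^3$ and $h(X^{(0)})=\kappa^{-2}$. We work in
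\[
\cR=\{f\le8r\kappa^3,\ h\ge\tfrac12\kappa^{-2}\}\ \supset\ \cR_0=\{f\le4r\kappa^3,\ h\ge\tfrac34\kappa^{-2}\}.
\]

\begin{lemma}\label{pot}
Suppose Assumption~\ref{a1} holds.

(a) Along the flow in $\{f<\infty\}$, $f$ is nonincreasing and $h$ is nondecreasing. The set $\cR$ is compact and invariant. On it, $\|X\|\lesssim1$, $\sigma_{\min}(X)\gtrsim1$ and $-\frac d{dt}f\gtrsim\|F\|^2$.

(b) If $f(X)<\infty$ and $S=X^\top BX$, then
\[
0\le\sum_{i\le r}\beta_i-\tr(S^{-1}X^\top AX)\le\beta_1f(X),\qquad\|S^{1/2}-I\|^2\le f(X).
\]
If $\gap>0$, then also $\dist^2(X)\le6\beta_1f(X)/\gap$.
\end{lemma}

Thus $f$ controls both the objective and the constraint violation. All proofs for this section are in Appendix~\ref{appA}.

\subsection{Unstable Equilibria and Long-Time Regularity}

For $P\in\cR$, put $g=\|F(P)\|$, $\bar P=P(P^\top BP)^{-1/2}$ and $\Theta=\bar P^\top A\bar P$. Let $\langle\Xi,\Xi'\rangle_P=\tr(\Xi^{\mathsf H}\Xi'\Theta^{-1})$, with norm $|\cdot|_P$. Since $F$ is a polynomial, we may also run the flow on complex matrices.

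\begin{lemma}\label{anchor}
Suppose Assumption~\ref{a1} holds and $P\in\cR$. There is a real operator $\cJ$, self-adjoint for $\langle\cdot,\cdot\rangle_P$ and with $\|\cJ\|\lesssim1$, that has the following properties. Let $\gamma$ be the positive part of its largest eigenvalue.

(a) $\|P-\bar P\|\lesssim g$ and $\gamma\lesssim f(P)\lesssim\gamma+g$. If $\gamma>0$ and $u$ is a real top eigenvector with $|u|_P=1$, then $\|(I-\Pi_P)u\Theta^{-1}\|\gtrsim1$.

(b) There is $\rho_0=\Lambda^{-c}$ such that, if $\rho\le\rho_0$, $\log(2+\tau)\le\Lambda$, $\gamma\tau\le1$ and $g\tau\le\rho^2$, then for all complex $\Xi$ with $\|\Xi\|\le\rho$ and all $t\le\tau$,
\[
\Phi_t(\bar P+\Xi)=\bar P+e^{t\cJ}\Xi+\cO(\rho^2),\qquad\int_0^\tau\|F(\Phi_t(\bar P+\Xi))\|\,dt\lesssim\rho .
\]
\end{lemma}

Part (b) replaces commutativity. For a generic smooth field, the linearization is accurate over time $\tau$ only in a ball of radius about $1/\tau$. Here the radius is $1/\mathrm{polylog}(\tau)$. The reason is that, in suitable coordinates, the nonlinear part of $F$ is bounded by a multiple of the linear part, and so decays with it. Cauchy's estimates turn this into derivative bounds.

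\begin{lemma}\label{reg}
Suppose Assumption~\ref{a1} holds. There are $\theta,\rho_1\in(0,1]$, both negative powers of $\Lambda$, with the following property. Let $\log(2+\tau)\le\Lambda$ and $\cS_\tau=\{X\in\cR:\tau f(X)\le\theta\}$. Then $\gamma\tau\le1$ at every $P\in\cS_\tau$. Moreover, within distance $\rho_1$ of $\cS_\tau$ and for $t\le\tau$,
\[
\|D^i\Phi_t\|\lesssim1\quad(i=1,2,3),\qquad\|D^i(f\circ\Phi_t)\|\lesssim\frac1{1+t}\quad(i=1,2).
\]
\end{lemma}

\section{Stochastic Search for Online GEV}

\subsection{Conditions on the Samples}

\begin{assumption}\label{a2}
(a) The pairs $(A^{(k)},B^{(k)})$ are i.i.d.\ with mean $(A,B)$, and $A^{(k)}$ is independent of $B^{(k)}$.

(b) For some $\sigma\ge1$ and all unit vectors $u,v,w$, we have $\EE\|A^{(k)}u\|^2\le\sigma^2$ and $\EE\|B^{(k)}u\|^2\,\EE(v^\top A^{(k)}w)^2\le\sigma^2$.

(c) There are $\alpha,\nu\in(0,1]$ such that, for each $X\in\cR$ and $U\in\RR^{d\times r}$, two copies of the sample can be coupled so that the difference $D$ of the two values of $F_k(X)$ satisfies
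\[
\PP\big(|\tr(U^\top D)|\ge\|(I-\Pi_X)U\|\max\{\nu,\alpha\|D\|\}\big)\ge\alpha .
\]
\end{assumption}

Conditions (a) and (b) follow from the sampling and moment assumptions of \cite{chen}. For single Gaussian samples $A^{(k)}=aa^\top$ and $B^{(k)}=bb^\top$, one can take $\sigma^2=9\kappa^4d$. Expanding $F_k$ column by column gives, for $\|X\|,\|X'\|\lesssim1$,
\begin{equation}\label{mom}
\EE\|F_k(X)\|^2\lesssim\sigma^2,\qquad\EE\|F_k(X)-F_k(X')\|^2\lesssim\sigma^2\|X-X'\|^2 .
\end{equation}
Some excitation condition such as (c) is unavoidable, since without noise SGHA never leaves an equilibrium. The escape argument of \cite{chen} likewise uses positive noise variances.

\begin{proposition}\label{exc}
Suppose Assumptions~\ref{a1} and~\ref{a2}(a,b) hold, and let $\nu_0\in(0,1]$.

(i) Let $A^{(k)}=\hat A^{(k)}+\nu_0aa^\top$, where $a\sim N(0,\Sigma)$ is independent of $(\hat A^{(k)},B^{(k)})$ and $\|\Sigma^{\pm1}\|_2\le\kappa$. Then (c) holds with $\alpha=(\kappa r)^{-c}$ and $\nu=\nu_0\alpha$.

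(ii) Let $\EE|\tr(U^\top(F_k-F)(X))|\ge\nu_0\|U\|$ for all $X\in\cR$ and all $U$. Then (c) holds with $\alpha=\nu=(\nu_0/(\kappa r\sigma))^c$.
\end{proposition}

Case (i) covers the Gaussian sample covariances in the experiments of \cite{chen}. It also shows that (c) can always be enforced: add $(aa^\top-I)/(\kappa d)$ to $A^{(k)}$, with $a\sim N(0,I)$. This costs $O(dr)$ operations and at most doubles $\sigma^2$, and $\nu$ enters our bounds only through a logarithm. The perturbation is not needed in Phase III below, so it does not affect $\sigma_*$.

\subsection{Convergence Analysis for Noncommutative $A$ and $B$}

As in \cite{chen}, we distinguish three phases, although the first two may alternate many times.
\begin{itemize}
\item \textbf{Phase I:} Where the flow is slow and $f$ is not small, two coupled copies of SGHA separate exponentially, so one of them must leave.
\item \textbf{Phase II:} Where the flow moves, SGHA follows it and $f$ decreases.
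\item \textbf{Phase III:} Near the optimum, the error is a linear martingale plus a term of higher order.
\end{itemize}
All proofs for this section are in Appendix~\ref{appB}. We start with a finite-sample form of the ODE approximation.

\begin{lemma}\label{shadow}
Suppose Assumptions~\ref{a1} and~\ref{a2}(a,b) hold. There is $\rho_2=\Lambda^{-c}$ with the following property. Let $\tau=n\eta$, $\log(2+\tau)\le\Lambda$, $s=\eta\sigma^2\tau$, $\bar X\in\cS_\tau$ and $\xi\le\rho_2$. Run \eqref{sgha} with the same samples from $X_0,X_0'\in\BB(\bar X,\rho_2)$. Outside an event of probability $\lesssim\log(2n)\sqrt s/\xi$,
\[
\max_{k\le n}\|X_k-\Phi_{k\eta}X_0\|\le\xi,\qquad\|(X_n-X_n')-(\Phi_\tau X_0-\Phi_\tau X_0')\|\le\xi\|X_0-X_0'\| .
\]
\end{lemma}

We treat Phases I and II together, in \emph{rounds}. Fix a level $\Delta_0\in(0,1]$, a tolerance $\xi$ and an integer $\ell$. A round starts at an iterate $X$, with a reference point $\bar X_0\in\cR_0$ such that $\|X-\bar X_0\|\le\xi$. Put
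\[
E=\max\{f(\bar X_0),\Delta_0\},\qquad n=\lfloor\theta/(2E\eta)\rfloor,\qquad\tau=n\eta .
\]
The round consists of one step, leading to $X_0$, and then $\ell$ blocks of $n$ steps, leading to $X_1,\dots,X_\ell$. Put $\bar X_{j+1}=\Phi_\tau X_j$. The round is \emph{accurate} if the first step has length at most $\xi$ and, in each block, the iterates stay within $\xi$ of the flow started at the block's first iterate. The next round starts from $(X_\ell,\bar X_\ell)$. Rounds belong to the analysis only.

\begin{lemma}\label{round}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold and $\Lambda\ge\max\{1/\alpha,\log\frac1{\eta\nu}\}$. There are $\ell\lesssim1$ and $b\gtrsim1$ with the following property. Fix small powers $\xi$ and $p$ of $1/\Lambda$, and then let $\eta\sigma^2/\Delta_0$ be small.

(a) A round is accurate with probability at least $1-p$. In that case, for some deterministic $\xi'\lesssim\xi$ and all $j\le\ell$, we have $\bar X_j\in\cR$, $f(\bar X_j)\le f(\bar X_0)+\xi'E$ and $h(\bar X_j)\ge h(\bar X_0)-\xi'$.

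(b) If $f(\bar X_0)\ge\Delta_0$, then with probability at least $\alpha/4$ the round is accurate and $f(\bar X_\ell)\le(1-b)E$.
\end{lemma}

Iterating rounds gives a bound that needs no eigengap. From now on,
\begin{equation}\label{Lam}
\Lambda\ge\max\Big\{\kappa r,\ \frac1\alpha,\ \frac1\delta,\ \log\frac1{\eta\nu}\Big\}.
\end{equation}

\begin{theorem}\label{free}
There are universal $c_1,c_2$ with the following property. Suppose Assumptions~\ref{a1} and~\ref{a2} and \eqref{Lam} hold, and $\delta,\Delta\in(0,1]$. If $\eta\le\Lambda^{-c_2}\Delta/\sigma^2$ and $N=\lceil\Lambda^{c_1}/(\eta\Delta)\rceil$, then $f(X^{(N)})\le\Delta$ with probability at least $1-\delta$.
\end{theorem}

Phase III runs in \emph{epochs} $j=0,\dots,J-1$. Epoch $j$ makes $n_j=\lceil3/(\mu\,\gap\,\eta_j)\rceil$ steps of size $\eta_j$. We allow two schedules: the \emph{constant} one, with $\eta_j=\eta$ and $J=\lceil\log(1/\eta)\rceil$, and the \emph{halving} one, with $\eta_j=2^{-j}\eta$ and any $J$.

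\begin{lemma}\label{local}
Suppose Assumptions~\ref{a1} and~\ref{a2}(a,b) and \eqref{Lam} hold, and $\gap>0$. Suppose that $\eta\sigma^2/\gap$ is small and that Phase III starts where $\dist$ is small. Then, with probability at least $1-\delta$, the last iterate $X$ satisfies
\[
\dist^2(X)\le\frac{81\,\eta_J\,\sigma_*^2}{\delta\,\gap}+\Lambda^c\Big(\frac{\eta_J\sigma^2}{\gap}\Big)^{3/2}+16^{-J}.
\]
\end{lemma}

Theorem~\ref{free} and Lemma~\ref{local} together give the main result.

\begin{theorem}\label{main}
There are universal $c_3,c,C$ with the following property. Suppose Assumptions~\ref{a1} and~\ref{a2} and \eqref{Lam} hold, $\gap>0$, and $\eta\le\Lambda^{-c_2-c_3}\gap/\sigma^2$. Run SGHA for $\lceil\Lambda^{c_1+c_3}/(\eta\,\gap)\rceil$ steps of size $\eta$, and then run Phase III. Let $N$ be the total number of steps.

(a) With the constant schedule, $N\eta\le\Lambda^c/\gap$, and with probability at least $1-2\delta$,
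\[
\dist^2(X^{(N)})\le\frac{81\,\eta\,\sigma_*^2}{\delta\,\gap}+\Lambda^c\Big(\frac{\eta\sigma^2}{\gap}\Big)^{3/2}.
\]

(b) Take $\eta=\Lambda^{-c_2-c_3}\gap/\sigma^2$ and the halving schedule. For every $\epsilon\in(0,1]$ there is a deterministic $J$ such that $\dist^2(X^{(N)})\le\epsilon$ with probability at least $1-2\delta$, and
\[
N\le\frac{C\,\sigma_*^2}{\delta\,\epsilon\,\mu\,\gap^2}+\frac{\Lambda^c\,\sigma^2}{\epsilon^{2/3}\,\gap^2}.
\]
\end{theorem}

In (b), condition \eqref{Lam} holds when $\Lambda$ is a large universal multiple of $\max\{\kappa r,1/\alpha,1/\delta,\log\frac{\sigma^2}{\nu\,\gap}\}$. So for Gaussian samples with $\kappa,r,\delta$ fixed, the unperturbed algorithm needs $O(d/(\epsilon\,\gap^2))+\widetilde O(d/(\epsilon^{2/3}\gap^2))$ samples.

\subsection{Can the Leading Term Be Improved?}

A standard two-point argument shows that in the worst case it cannot.

\begin{proposition}\label{lower}
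Fix $\mu,\gap,\bar\sigma>0$ and $\epsilon\in(0,1/8]$. There are two instances with these values of $\mu$ and $\gap$, and with $\sigma_*\le\bar\sigma$, such that any estimator achieving $\dist^2\le\epsilon$ with probability $5/8$ on both needs $N\ge\bar\sigma^2/(64\,\epsilon\,\mu\,\gap^2)$ samples.
\end{proposition}

\section{Discussion}\label{disc}

We close with further related work and the limits of our results.
\begin{itemize}
\item For $r>1$, Arora et al.\ \cite{arora} give finite-sample CCA bounds using $d\times d$ matrices. The analyses of the related rules in \cite{cr,gemp} are asymptotic. Chapman et al.\ \cite{chap} give an unconstrained objective with no spurious local minima, and Vary et al.\ \cite{vary} prove rates of convergence to critical points.
\item For $B=I$, sharp global and gap-free bounds are known for Oja's algorithm \cite{jain,al,gu}. They use the fact that it is a normalized linear recursion, which \eqref{sgha} is not.
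\item The use of two coupled trajectories at a saddle is due to Jin et al.\ \cite{jin}, and Fang et al.\ \cite{fang} develop it for stochastic gradients. Lemma~\ref{shadow} combines a discrete Alekseev--Gr\"obner formula with Rademacher--Menshov chaining. The new ingredient is Lemma~\ref{anchor}(b). It lets these tools work at step size nearly $\gap/\sigma^2$, which is what gives the exponent $2$ on $\gap$ in the second term of \eqref{new}.
\item The exponents of $\Lambda$ are large and we have not optimized them. The step sizes use the problem parameters. Optimality is meant in the minimax sense of Proposition~\ref{lower}, not instance by instance. Finally, we do not know a polynomial bound from a random start when Assumption~\ref{a2}(c) fails and no perturbation is added.
\end{itemize}

\appendix
\section{Proofs for the Landscape}\label{appA}

\subsection{Proof of Lemma~\ref{pot}}

Write $S=X^\top BX$ and $Y=X^\top AX\succ0$. Let $\tilde\beta_1\ge\dots\ge\tilde\beta_r$ be the eigenvalues of $S^{-1/2}YS^{-1/2}$. Interlacing gives $\tilde\beta_i\le\beta_i$, and
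\begin{equation}\label{split}
f(X)=(\tr S-\log\det S-r)+\sum_{i\le r}\log(\beta_i/\tilde\beta_i)
\end{equation}
is a sum of nonnegative terms.

(a) Since $\nabla f=2BX-2AXY^{-1}=-2FY^{-1}$, we have $\frac d{dt}f=-2\tr(FY^{-1}F^\top)\le-2\|F\|^2/\|Y\|_2$.

Next let $y=\lambda_{\min}(Y)\le\kappa^{-2}$, let $u$ be a unit eigenvector for $y$, and put $x=Xu$. Then $\dot Xu=Ax-yBx$ and $\|Bx\|\le\kappa^2\|Ax\|$, so
\[
u^\top\dot Yu=2(Ax)^\top(Ax-yBx)\ge0 .
\]
The right derivative of $y$ is the minimum of this expression over such $u$. Hence $h$ is nondecreasing.

The inequality $s-\log s-1\ge s/2-1$ and \eqref{split} give $\tr S\le2(f+r)$, so $\|X\|\lesssim1$ on $\cR$. Also $\kappa\,\sigma_{\min}^2(X)\ge h(X)$. The remaining claims follow.

(b) The two displayed bounds follow from \eqref{split}, using $\beta_i-\tilde\beta_i\le\beta_1\log(\beta_i/\tilde\beta_i)$ and $(\sqrt s-1)^2\le s-\log s-1$.

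For the last bound, write $XS^{-1/2}$ in a $B$-orthonormal generalized eigenbasis, and let $Q_2$ be its last $d-r$ rows. Then $\sum_i(\beta_i-\tilde\beta_i)\ge\gap\,\|Q_2\|^2$. The singular values of $Q_2$ are the sines of the principal angles, so $\dist^2(XS^{-1/2})\le2\|Q_2\|^2$. Thus $\dist^2(X)\le2f+4\beta_1f/\gap\le6\beta_1f/\gap$. \qed

\subsection{Proof of Lemma~\ref{anchor}}

Choose $V$ with $V^\top BV=I_d$ whose first $r$ columns are $\bar P$, and write $X=VW$. With $G=(V^\top V)^{-1}$, the flow becomes
\[
\dot W=G(I-WW^\top)\tilde AW,\qquad\tilde A=V^\top AV=\begin{pmatrix}\Theta&R^\top\\R&\Gamma\end{pmatrix}.
\]
Put $S=P^\top BP$. The matrices $V,G,S,\Theta$ and their inverses have spectral norm $\lesssim1$. We identify $\Xi=Vz$ with $z=\binom MZ$, where $M$ is $r\times r$, and write $|z|=|\Xi|_P$. Define
\[
\mathcal Lz=\binom{-(M+M^\top)\Theta}{\Gamma Z-Z\Theta},\qquad\cJ=G\mathcal L .
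\]
For real $z,z'$,
\begin{equation}\label{form}
\langle z',\cJ z\rangle_P=\tr(z'^\top(\mathcal Lz)\Theta^{-1})=-2\tr(\sym M'\,\sym M)+\tr(Z'^\top\Gamma Z\Theta^{-1})-\tr(Z'^\top Z),
\end{equation}
where $\sym M=(M+M^\top)/2$ and $\skw M=M-\sym M$. So $\cJ$ is self-adjoint.

(a) The two blocks of $V^\top F(P)$ are $(I-S)\Theta S^{1/2}$ and $RS^{1/2}$. Hence $\|S-I\|+\|R\|\lesssim g$, and $\|P-\bar P\|\lesssim g$.

Let $\omega=(\lambda_{\max}(\Gamma)-\lambda_{\min}(\Theta))_+$. Diagonalizing $\Gamma$ and $\Theta$ in \eqref{form} shows that $\omega\lesssim\gamma\lesssim\omega$. Exchange the bottom eigenvector of $\Theta$ for the top one of $\Gamma$. Ky Fan's principle then gives $\sum_{i\le r}\beta_i\ge\tr\Theta+\omega$, so $\omega\le\beta_1f(P)$ by Lemma~\ref{pot}(b). Conversely, Weyl's inequality gives $\beta_i\le\tilde\beta_i+\omega+\|R\|$ for $i\le r$, so $f(P)\lesssim\omega+g$ by \eqref{split}.

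Now let $\gamma>0$ and $u=\binom MZ$. Since $\langle u,\cJ u\rangle_P>0$, \eqref{form} gives $\|\sym M\|\lesssim\|Z\|$. Since $\binom{\skw M}0$ lies in the kernel of $\cJ$, it is orthogonal to $u$. Therefore $1=\langle u,\binom{\sym M}Z\rangle_P\lesssim\|Z\|$. In the original coordinates, the distance from $u\Theta^{-1}$ to $\{\bar PM':M'\in\RR^{r\times r}\}$ is $\gtrsim\|Z\Theta^{-1}\|\gtrsim1$.

(b) \emph{Step 1: a normal form.} Let $W_0=\binom{I_r}0$. For complex $W=\binom{W_1}{W_2}$ near $W_0$, define
\[
z=\chi(W)=\binom MZ,\qquad M=\tfrac12(W^\top W-I)+\skw W_1,\qquad Z=W_2W_1^{-1}.
\]
Transposes here involve no conjugation. We have $\chi(W)=W-W_0+\cO(|W-W_0|^2)$, $D\chi(W)=I+\cO(|W-W_0|)$ and $M+M^\top=W^\top W-I$.

Let $\tilde A_0=\diag(\Theta,\Gamma)$. Then $\tilde A_0W=WW_1^{-1}\Theta W_1+\binom0{\Gamma Z-Z\Theta}W_1$, and hence
\[
(I-WW^\top)\tilde A_0W=-W(M+M^\top)W_1^{-1}\Theta W_1+(I-WW^\top)\binom0{\Gamma Z-Z\Theta}W_1 .
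\]
The right side is linear in the two blocks of $\mathcal Lz$, and its coefficients at $W=W_0$ give exactly $\mathcal Lz$. So it equals $\mathcal Lz+\cO(|z||\mathcal Lz|)$. Also $\|\tilde A-\tilde A_0\|\lesssim g$. Thus there is $L=\Lambda^c$, bounding the operator norm of $\cJ$, such that whenever $|W-W_0|\le1/L$,
\begin{equation}\label{nf}
\tfrac12|W-W_0|\le|z|\le2|W-W_0|,\qquad|\dot z-\cJ z|\le L(|z||\cJ z|+g).
\end{equation}

\emph{Step 2: decay of $\cJ z$.} Enlarging $\rho$ by a power of $\Lambda$, we may assume that $|W(0)-W_0|\le\rho$, and $\rho$ is still small. Follow the solution while $t\le\tau$ and $|z|\le8\rho$, so that \eqref{nf} applies.

Let $H=\tau^{-1}I-\cJ\succeq0$ and $q=\langle z,Hz\rangle_P\ge0$. By \eqref{nf}, $8L\rho\le\frac14$ and $g\le\rho^2/\tau$,
\[
|\dot z+Hz|\le\tfrac14|Hz|+11\rho/\tau,\qquad\text{so}\qquad\dot q\le-|Hz|^2+242\rho^2/\tau^2 .
\]
Since $q\le8\rho|Hz|$ and $t\le\tau$,
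\[
\tfrac d{dt}(t^2q)\le16\rho t|Hz|-t^2|Hz|^2+242\rho^2\le-\tfrac12t^2|Hz|^2+370\rho^2 .
\]
Hence $\int_0^ts^2|Hz|^2ds\le740\rho^2t$. By Cauchy--Schwarz, $\int_{t/2}^t|Hz|\,ds\le40\rho$. Summing over dyadic intervals, and using $|\cJ z|\le8L\rho$ on $[0,1]$, we get
\[
\int_0^t|\cJ z|\,ds\le8L\rho+8\rho+40\rho\lceil\log_2(2+\tau)\rceil\lesssim\rho .
\]

\emph{Step 3: closing the bound.} For $t\le\tau$, the operator norm of $e^{t\cJ}$ is at most $e$. So Duhamel's formula and \eqref{nf} give
\[
|z(t)-e^{t\cJ}z(0)|\le eL\Big(8\rho\int_0^t|\cJ z|\,ds+g\tau\Big)\lesssim\rho^2 .
\]
For small $\rho$ this yields $|z(t)|\le7\rho$, so the solution continues up to time $\tau$. The first claim follows from $z=W-W_0+\cO(\rho^2)$. The second follows from $\|F\|\lesssim|\dot z|\lesssim|\cJ z|+g$. \qed

\subsection{Proof of Lemma~\ref{reg}}

We use Cauchy's estimates, which are dimension-free: a holomorphic map bounded by $K$ on a ball of radius $2\rho$ has $i$-th derivative at most $C_iK\rho^{-i}$ on the concentric ball of radius $\rho$.

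Choose a small $\rho_*$ such that $X$, $F(X)$ and $(X^\top AX)^{-1}$ are $\cO(1)$ on the complex $\rho_*$-neighborhood of $\cR$. Fix $\bar X\in\cS_\tau$. It suffices to show that, on a complex ball about $\bar X$ of radius $\gtrsim1$, the map $\Phi_t$ takes values in this neighborhood and $\|F\circ\Phi_t\|\lesssim1/(1+t)$. Indeed, we can then apply Cauchy's estimates to $\Phi_t$, and to the holomorphic extension of $\nabla(f\circ\Phi_t)=(D\Phi_t)^\top(\nabla f\circ\Phi_t)$, where $\nabla f=-2F\,(X^\top AX)^{-1}$.

For $\tau\le\tau_0$, with $\tau_0$ a small power of $1/\Lambda$, this is immediate from $\|F\|\lesssim1$. Let $\tau\ge\tau_0$. By Lemma~\ref{pot}, $\int_0^\tau\|F(\Phi_t\bar X)\|^2dt\lesssim\theta/\tau$. So this arc has length $\lesssim\sqrt\theta$, and it contains a point $P$ with $g\tau\lesssim\sqrt\theta$. Lemma~\ref{anchor}(a) gives $\|\bar X-\bar P\|\lesssim\sqrt\theta$. It also gives $\gamma\tau\lesssim\theta$ at every point of $\cS_\tau$.

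For small $\theta$, Lemma~\ref{anchor}(b) with $\rho=\rho_0$ and Cauchy's estimate show that $\|D\Phi_t\|\lesssim1$ on the complex ball $\BB(\bar P,\rho_0/2)$. Next fix a small $\rho'$, and decrease $\theta$ so that Lemma~\ref{anchor}(b) applies with $\rho=\rho'$ and $\|\bar X-\bar P\|\le\rho'/2$. Orbits starting in $\BB(\bar P,\rho')$ then stay in $\BB(\bar P,\rho_0/2)$ and within $\rho_*$ of $\cR$. For such an orbit, average the identity $F(\Phi_tX)=D\Phi_{t-s}(\Phi_sX)F(\Phi_sX)$ over $s\in[0,t]$. This gives
\[
t\,\|F(\Phi_tX)\|\lesssim\int_0^t\|F(\Phi_sX)\|\,ds\lesssim1 .
\]
Together with $\|F\|\lesssim1$, this proves the claim on $\BB(\bar X,\rho'/2)$. \qed

\section{Proofs for the Convergence Rate}\label{appB}

\subsection{Proof of Proposition~\ref{exc}}

Take $\Lambda=\kappa r$. We may assume that $(I-\Pi_X)U\ne0$.

(i) Let $v$ be a top left singular vector of $(I-\Pi_X)U$. Then $X^\top v=0$ and $\|U^\top v\|\ge\|(I-\Pi_X)U\|/\sqrt r$. Put $t=v^\top\Sigma^{-1}a/(v^\top\Sigma^{-1}v)$. The reflection $a'=a-2tv$ preserves $N(0,\Sigma)$, and $X^\top a'=X^\top a$. Couple the two samples by replacing $a$ with $a'$. Then
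\[
D=2\nu_0t\,v\,a^\top X,\qquad\tr(U^\top D)=2\nu_0t\,a^\top XU^\top v .
\]
The centered Gaussians $t$ and $a^\top XU^\top v$ have standard deviations $\gtrsim1$ and $\gtrsim\|U^\top v\|$. Each exceeds half its standard deviation in modulus with probability at least $0.6$. Also $\|X^\top a\|\le4\sqrt\kappa\|X\|$ with probability at least $15/16$. All three events hold with probability at least $1/8$, and together they imply (c).

(ii) Let $\|U\|=1$ and take independent copies. Then $\EE|\tr(U^\top D)|\ge\nu_0$ by Jensen's inequality, and $\EE\|D\|^2\le s^2$ for some $s\lesssim\sigma$. By the Paley--Zygmund inequality, $|\tr(U^\top D)|\ge\nu_0/2$ with probability at least $p=\nu_0^2/(4s^2)$. By Chebyshev's inequality, $\|D\|>s\sqrt{2/p}$ with probability at most $p/2$. This implies (c). \qed

\subsection{Proof of Lemma~\ref{shadow}}

\emph{Step 1: an abstract recursion.} Let $x_{k+1}=x_k+\eta v_k(x_k)$, where the fields $v_k$ are i.i.d.\ with mean $v$, and let $\hat\Phi_t$ be the flow of $v$. Suppose that, within distance $1/L$ of the arc $\{\hat\Phi_tx_0\}_{t\le\tau}$ and for all $t\le\tau$,
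\[
\|Dv\|,\ \|D\hat\Phi_t\|,\ \|D^2\hat\Phi_t\|\le L,\qquad\EE\|v_k(x)\|^2\le L^2\sigma^2,
\]
where $1\le L\lesssim1$. Let $\xi\le1/(4L^2)$. We may assume $s\le1$. Let $\zeta$ be the first $k\le n$ with $\|x_k-\hat\Phi_{k\eta}x_0\|>\xi$, and $\zeta=\infty$ if there is none. Define
\[
Q=\eta^2\sum_{k<n\wedge\zeta}\big(\|v_k(x_k)\|^2+L^2\sigma^2\big),\qquad
\cM_{a,b}=\eta\sum_{a\le k<b\wedge\zeta}D\hat\Phi_{(b-k-1)\eta}(x_k)\,(v_k-v)(x_k).
\]
Then $\EE Q\lesssim s$ and $\EE\|\cM_{a,b}\|^2\lesssim\eta^2\sigma^2(b-a)$.

Suppose $Q\le(4L)^{-2}$. For $k<n\wedge\zeta$, both $x_{k+1}$ and $\hat\Phi_\eta x_k$ then lie within $1/(4L)$ of $x_k$, and $\hat\Phi_\eta x_k=x_k+\eta v(x_k)+\cO(\eta^2\sigma)$. For $a<b\le n\wedge\zeta$, telescoping and Taylor expansion at $x_k$ give
\begin{equation}\label{ag}
x_b-\hat\Phi_{(b-a)\eta}x_a=\sum_{k=a}^{b-1}\Big[\hat\Phi_{(b-k-1)\eta}(x_{k+1})-\hat\Phi_{(b-k-1)\eta}(\hat\Phi_\eta x_k)\Big]=\cM_{a,b}+\cO(Q).
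\end{equation}

If $\zeta\le n$, split $[0,\zeta)$ into dyadic intervals $[a,b)$ of distinct lengths. For each of them, $x_b$ and $\hat\Phi_{(b-a)\eta}x_a$ lie in $\BB(\hat\Phi_{b\eta}x_0,1/L)$, where $\hat\Phi_{(\zeta-b)\eta}$ is $L$-Lipschitz. Telescoping again,
\[
\xi<\|x_\zeta-\hat\Phi_{\zeta\eta}x_0\|\lesssim\sum_{2^j\le n}\ \max_{b-a=2^j}\|\cM_{a,b}\|+Q\log(2n),
\]
where each maximum is over dyadic subintervals of $[0,n)$. Each maximum has expectation at most $(\sum\EE\|\cM_{a,b}\|^2)^{1/2}\lesssim\sqrt s$. By Markov's inequality, the event
\begin{equation}\label{good}
\{\zeta=\infty,\ Q\le(4L)^{-2}\}
\end{equation}
fails with probability $\lesssim\log(2n)\sqrt s/\xi$.

\emph{Step 2: two applications.} The orbit of $\bar X$ stays in $\cS_\tau$. For small $\rho_2$, Lemma~\ref{reg} keeps the orbits of $X_0$ and $X_0'$ within $\rho_1/4$ of it. By Lemma~\ref{reg} and \eqref{mom}, Step 1 applies to $x_k=X_k$. This gives the first claim.

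For the second, let $\lambda=\|X_0-X_0'\|\in(0,1]$ and $x_k=(X_k,(X_k'-X_k)/\lambda)$. Its field and its mean flow are
\[
v_k(X,D)=\Big(F_k(X),\frac{F_k(X+\lambda D)-F_k(X)}\lambda\Big),\qquad
\hat\Phi_t(X,D)=\Big(\Phi_tX,\int_0^1D\Phi_t(X+w\lambda D)D\,dw\Big).
\]
Within $\rho_1/4$ of its orbit, $\|D\|\lesssim1$, and both $X$ and $X+\lambda D$ lie in one ball of radius $\rho_1$ about a point of $\cS_\tau$. The hypotheses of Step 1 thus follow from \eqref{mom} and the three derivative bounds of Lemma~\ref{reg}, uniformly in $\lambda$. \qed

\subsection{Proof of Lemma~\ref{round}}

The parameters are chosen in the order $\ell,\rho,b,\xi,p,\eta$. Since $\eta\sigma^2/\Delta_0$ is small and $E\lesssim1$, we have $\theta/(4E)\le\tau\le\theta/(2E)$, $\log(2+\tau)\le\Lambda$, $\log(2n)\lesssim1$ and $s\le\eta\sigma^2/\Delta_0$.

(a) Suppose that $\bar X_j\in\cS_\tau$ and $\|X_j-\bar X_j\|\le2\xi$. Put $D_j=f(\bar X_j)-f(\Phi_\tau\bar X_j)\ge0$. By Lemmas~\ref{pot} and~\ref{reg}, and since $1/\tau\lesssim E$,
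\begin{equation}\label{step}
\begin{gathered}
f(\bar X_{j+1})=f(\bar X_j)-D_j+\cO(\xi E),\qquad h(\bar X_{j+1})\ge h(\bar X_j)-\cO(\xi),\\
\|\bar X_{j+1}-\bar X_j\|\lesssim\xi+\sqrt{\tau D_j}.
\end{gathered}
\end{equation}
For small $\xi$, induction shows that $f(\bar X_j)\le2E$ and $\bar X_j\in\cS_\tau$ as long as the round is accurate. The stated inequalities follow. The first step is too long with probability $\lesssim\eta\sigma/\xi$. By Lemma~\ref{shadow}, each block is inaccurate with probability $\lesssim\sqrt s/\xi$. The total is at most $p$.

(b) Here $E=f(\bar X_0)$. Say that the round \emph{stalls} if it is accurate and $f(\bar X_\ell)>(1-b)E$. As $\xi$ is chosen after $b$, \eqref{step} shows that a stall forces $\sum_{j<\ell}D_j\le2bE$. The number $D_0$ is determined by the starting state. If $D_0>2bE$, no stall is possible and (a) finishes the proof. So assume $D_0\le2bE$.

\emph{An unstable direction.} By Lemma~\ref{pot}, the arc from $\bar X_0$ to $\Phi_\tau\bar X_0$ has length $\lesssim\sqrt b$. It contains a point $P\in\cS_\tau$ with $g^2\lesssim bE/\tau$, that is, $g\lesssim\sqrt b\,E$. For small $b$ we have $f(P)\ge E/2$, so Lemma~\ref{anchor}(a) gives $\gamma\gtrsim E$. Hence
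\[
a\le\gamma\tau\le1,\qquad g\tau\lesssim\sqrt b,\qquad\|X-P\|+\|P-\bar P\|\lesssim\sqrt b,
\]
where $a=\Lambda^{-c}$ does not depend on $\ell$, $\rho$ or $b$. Let $u$ be a unit top eigenvector of $\cJ$, and let $U=u\Theta^{-1}$. Then $\langle u,\Xi\rangle_P=\tr(U^\top\Xi)$. For small $b$ and $\xi$, we have $X\in\cR$ and $\|(I-\Pi_X)U\|\gtrsim1$.

\emph{The coupling.} Run two copies of the round. Couple their first samples by Assumption~\ref{a2}(c) for $(X,U)$, and give them the same samples afterwards. Write $\Xi_j=X_j-X_j'$. With probability at least $\alpha$,
\begin{equation}\label{kick}
|\langle u,\Xi_0\rangle_P|\ge K^{-1}\max\{\eta\nu,|\Xi_0|_P\},
\end{equation}
where $K=\Lambda^c$ does not depend on $\ell$, $\rho$ or $b$. Take $\ell=\lceil a^{-1}(\Lambda+\log(4K))\rceil$. Then $e^{\ell a}\eta\nu\ge4K$.

\emph{Both copies cannot stall.} Let $\rho\le\min\{\rho_0,\rho_2\}$ be small. Choose $b$ so small that $g\tau\le\rho^2$, that $\|P-\bar P\|\le\rho/2$, and that in a stalled round all $X_j$ lie in $\BB(\bar P,\rho/2)$. The last is possible because \eqref{step} gives $\|X_j-\bar P\|\lesssim\ell\sqrt b$. By Lemma~\ref{anchor}(b) and Cauchy's estimate, $\|D\Phi_\tau-e^{\tau\cJ}\|\lesssim\rho$ on this ball.

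Apply Lemma~\ref{shadow}, with $\bar X=P$, to each block that both copies start in the ball. Outside an event of total probability at most $p$, every such block satisfies
\[
|\Xi_{j+1}-e^{\tau\cJ}\Xi_j|_P\le\rho'|\Xi_j|_P,\qquad\rho'\lesssim\rho+\xi .
\]
Choose $\rho$ and $\xi$ so that $\ell\rho'\le1/(4K)$. The operator norm of $e^{\tau\cJ}$ is $e^{\gamma\tau}\ge1$. So if both copies stall, then outside that event
\[
|\Xi_\ell-e^{\ell\tau\cJ}\Xi_0|_P\le e^{\ell\gamma\tau}\big((1+\rho')^\ell-1\big)|\Xi_0|_P\le e^{\ell\gamma\tau}|\Xi_0|_P/(2K).
\]
On the event \eqref{kick}, pairing with $u$ gives $|\Xi_\ell|_P\ge e^{\ell a}\eta\nu/(2K)\ge2$. This contradicts $\|\Xi_\ell\|\le\rho$.

Thus at least one copy does not stall with probability at least $\alpha-p$. The two copies have the same law. So a round is accurate and does not stall with probability at least $(\alpha-p)/2-p\ge\alpha/4$. \qed

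\subsection{Proof of Theorem~\ref{free}}

Put $\Delta_0=\delta\Delta/16$, $n_*=\lfloor\theta/(4\Delta_0\eta)\rfloor$, $N'=N-n_*$ and $m=\lfloor N'\eta\Delta_0/(\ell\theta)\rfloor$. Since $\log(1/\Delta_0)\lesssim1$, we can fix $c_1$ so that
\[
m\ge\frac{32}\alpha\log\frac4\delta+\frac8{\alpha b}\log\frac{2r\kappa^3}{\Delta_0}.
\]
Then $m\lesssim1$. Choose $\xi$ and $p$ so small that $10m\xi'\le1/(4\kappa^2)$ and $10mp\le\delta/4$. Choose $c_2$ last.

\emph{Step 1: reaching the level $\Delta_0$.} Start the rounds at $X=\bar X_0=X^{(0)}$, and let $E_i$ be the value of $E$ in round $i\ge0$. While the first $10m$ rounds are accurate, Lemma~\ref{round}(a) keeps their reference points in $\cR_0$, and $E_{i+1}\le(1+\xi')E_i$. One of them is inaccurate with probability at most $\delta/4$.

Call round $i$ a success if $E_{i+1}\le\max\{(1-b)E_i,(1+\xi')\Delta_0\}$. Also count as successes all rounds after the first inaccurate one. By Lemma~\ref{round}, each round is a success with conditional probability at least $\alpha/4$. By the Chernoff bound, the first $m$ rounds contain at least $m\alpha/8$ successes, except with probability $e^{-m\alpha/32}\le\delta/4$. Outside these two events, induction gives, for $m\le i\le10m$,
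\[
E_i\le(1+\xi')^i\max\{\Delta_0,(1-b)^{m\alpha/8}E_0\}\le2\Delta_0 .
\]

Every round has at most $\ell\theta/(\Delta_0\eta)$ steps. A round with $E\le2\Delta_0$ has at least one eighth of that number. Since $m\ge8$, iteration $N'$ falls in a round with index in $[m,10m)$. Hence $X^{(N')}$ is within $\cO(\xi)$ of a point $\bar X\in\cR$ with $f(\bar X)\le4\Delta_0$.

\emph{Step 2: the last $n_*$ steps.} Condition on such an iterate, and denote it and the later iterates by $X_0,\dots,X_{n_*}$. Let $\tau=n_*\eta$ and $f_t=f\circ\Phi_t$. Then $\bar X\in\cS_\tau$, and Lemma~\ref{reg} gives $f_\tau(X_0)\le4\Delta_0+\cO(\xi/\tau)\le5\Delta_0$.

Let $\mathcal G_k$ be the event that $\|X_i-\Phi_{i\eta}X_0\|\le\xi$ and $\eta\|F_i(X_i)\|\le\rho_1/4$ for all $i<k$. By Lemma~\ref{shadow} and Chebyshev's inequality, $\PP(\mathcal G_{n_*})\ge1-\delta/8$.

Suppose $\|X_k-\Phi_{k\eta}X_0\|\le\xi$, and put $t=\tau-(k+1)\eta$ and $w=\eta F_k(X_k)$. We expand $f_t$ to second order at $X_k$, using Lemma~\ref{reg}. Since $f_t\ge0$ and $\EE[\|w\|1_{\|w\|>\rho_1/4}]\le4\EE\|w\|^2/\rho_1$, conditionally on the past we have
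\[
\EE\big[f_t(X_k+w)1_{\|w\|\le\rho_1/4}\big]\le f_t(X_k)+\eta Df_t(X_k)F(X_k)+\cO\Big(\frac{\eta^2\sigma^2}{1+t}\Big)=f_{t+\eta}(X_k)+\cO\Big(\frac{\eta^2\sigma^2}{1+t}\Big).
\]
Summing over $k$,
\[
\EE\big[f(X_{n_*})1_{\mathcal G_{n_*}}\big]\le5\Delta_0+\cO\big(\eta\sigma^2\log(2+\tau)\big)\le6\Delta_0 .
\]
By Markov's inequality, $\PP(f(X_{n_*})>\Delta,\ \mathcal G_{n_*})\le3\delta/8$. The four failure probabilities sum to at most $\delta$. \qed

\subsection{Proof of Lemma~\ref{local}}

\emph{Step 1: the linearization.} Apply the construction of Lemma~\ref{anchor} at $P=X^*$, with the columns of $V$ generalized eigenvectors. Then $g=\gamma=0$, $D\Phi_t(X^*)=e^{t\cJ}$, and $X^*\in\cS_\tau$ for every $\tau$. For $\Xi=V\binom MZ$, let $\pi(\Xi)^2=\|\sym M\|^2+\|Z\|^2$. By \eqref{form},
\[
q(\Xi):=-\langle\Xi,\cJ\Xi\rangle_P=2\|\sym M\|^2+\sum_{i\le r<j}(1-\beta_j/\beta_i)Z_{j-r,i}^2\ge\frac{\gap}{\beta_r}\pi(\Xi)^2 .
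\]
The kernel of $\cJ$ is $\{\pi=0\}$, and the squared $|\cdot|_P$-distance from $\Xi$ to it is at most $\pi(\Xi)^2/(\mu\beta_r)$. So every nonzero eigenvalue of $-\cJ$ is at least $\gamma_*:=\mu\,\gap$. The seminorm $\cN(\Xi)=\sup_{t\ge0}e^{\gamma_*t}\pi(e^{t\cJ}\Xi)$ therefore satisfies
\[
\pi\le\cN\lesssim\pi,\qquad\cN^2\le\frac{\beta_r}{\gap}\,q,\qquad\cN(e^{t\cJ}\Xi)\le e^{-\gamma_*t}\cN(\Xi).
\]
Index the samples of epoch $j$ by $k<n_j$, and let $\cM_j^*=\eta_j\sum_ke^{(n_j-k-1)\eta_j\cJ}F_k(X^*)$. Expand in eigenvectors of $\cJ$, and use $x/(1-e^{-2x})\le1$ for $0<x\le1/2$. This gives $\EE q(\cM_j^*)\le\eta_j\EE|F_k(X^*)|_P^2\le\eta_j\sigma_*^2/\beta_r$, so
\begin{equation}\label{var}
\EE\,\cN(\cM_j^*)^2\le\eta_j\sigma_*^2/\gap .
\end{equation}

\emph{Step 2: one epoch.} We have $F_k(X\Psi)=F_k(X)\Psi$ for orthogonal $\Psi$. So at each epoch boundary we may replace the iterate by its rotation $X^*+\Xi_j$ that attains $\dist$. The block $M$ of $\Xi_j$ is then symmetric, and $\dist=\pi(\Xi_j)\le a_j:=\cN(\Xi_j)$. For a point $X^*+\Xi$ near $X^*$, the optimal rotation is a polar factor, equal to $I-\skw M+\cO(\|\Xi\|^2)$. Rotating thus changes $\Xi$ by a kernel element plus $\cO(\|\Xi\|^2)$.

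Let $\tau_j=n_j\eta_j\in[3/\gamma_*,4/\gamma_*]$, $s_j=4\eta_j\sigma^2/\gamma_*$ and $\xi_j=s_j^{1/4}$. Let $e_j$ be the last iterate of epoch $j$ minus $\Phi_{\tau_j}(X^*+\Xi_j)$. Lemma~\ref{anchor}(b) gives $\Phi_{\tau_j}(X^*+\Xi_j)=X^*+e^{\tau_j\cJ}\Xi_j+\cO(a_j^2)$. So, while $a_j$ and $\|e_j\|$ are small,
\begin{equation}\label{rec}
a_{j+1}\le\tfrac14a_j+\cN(e_j)+\cO(\|e_j\|^2).
\end{equation}

Let $\mathcal E$ be the event that \eqref{good} holds in every epoch, with tolerance $\xi_j$. On $\mathcal E$ we have $\|e_j\|\le\xi_j$. Since $s_j\le2s_{j+1}$, induction in \eqref{rec} gives $a_j\le4^{-j}a_0+\cO(\xi_j)$, so $a_j$ stays small. For either schedule,
\[
\PP(\mathcal E^c)\lesssim\sum_{j<J}\log(2n_j)\,s_j^{1/4}\lesssim s_0^{1/4},
\]
which is at most $\delta/3$ for small $s_0$.

By \eqref{ag}, $e_j=\cM_{0,n_j}+\cO(Q)$ on $\mathcal E$, and so $\EE[\|e_j\|1_{\mathcal E}]\lesssim\sqrt{s_j}$. Before the stopping time $\zeta$, the iterates of the epoch are within $\cO(a_j+\xi_j)$ of $X^*$. By \eqref{mom} and the bound on $D^2\Phi_t$, the martingale increments of $\cM_{0,n_j}-\cM_j^*$ before $\zeta$ have conditional $L^2$ norm $\lesssim\eta_j\sigma(a_j+\xi_j)$. Thus, on $\mathcal E$, \eqref{rec} becomes
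\[
a_{j+1}\le\tfrac14a_j+\cN(\cM_j^*)+\varrho_j,\qquad\varrho_j\ge0,\qquad\EE[\varrho_j1_{\mathcal E}]\lesssim4^{-j}a_0\sqrt{s_j}+s_j^{3/4}.
\]

\emph{Step 3: summing the epochs.} On $\mathcal E$,
\[
a_J\le4^{-J}a_0+\sum_{j<J}4^{j+1-J}\cN(\cM_j^*)+\sum_{j<J}4^{j+1-J}\varrho_j .
\]
By \eqref{var} and $\eta_j\le2^{J-j}\eta_J$, the first sum has $L^2$ norm at most $3(\eta_J\sigma_*^2/\gap)^{1/2}$. The second sum has expectation $\lesssim4^{-J}a_0+s_J^{3/4}$ on $\mathcal E$. Apply Chebyshev's and Markov's inequalities, each at level $\delta/3$. For small $a_0$, with probability at least $1-\delta$,
\[
a_J\le\tfrac12\,4^{-J}+\big(27\eta_J\sigma_*^2/(\delta\,\gap)\big)^{1/2}+\cO(s_J^{3/4}).
\]
Squaring proves the lemma. \qed

\subsection{Proof of Theorem~\ref{main}}

Apply Theorem~\ref{free} with $\Delta=\Lambda^{-c_3}\gap$. By Lemma~\ref{pot}(b), with probability at least $1-\delta$, Phase III starts at a point with $\dist^2\lesssim\Lambda^{-c_3}$. For large $c_3$, Lemma~\ref{local} applies.

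(a) Here $J\le\Lambda+1$ and $16^{-J}\le\eta^{3/2}\lesssim(\eta\sigma^2/\gap)^{3/2}$. Both claims follow.

(b) The bound of Lemma~\ref{local} is at most $81\cdot2^{-J}\eta\sigma_*^2/(\delta\,\gap)+\Lambda^{c}2^{-3J/2}$. It is at most $\epsilon$ for the least $J$ with
\[
2^J\ge\frac{162\,\eta\,\sigma_*^2}{\delta\,\epsilon\,\gap}+\Big(\frac{2\Lambda^{c}}\epsilon\Big)^{2/3}.
\]
Phase III takes at most $4\cdot2^J/(\mu\,\gap\,\eta)$ steps, and the first stage takes $\lesssim\sigma^2/\gap^2$ steps. Substituting the value of $\eta$ gives the bound, with $C=1296$. \qed

\subsection{Proof of Proposition~\ref{lower}}

Take $d=2$, $r=1$ and $B^{(k)}=B=\mu I$. Let $v_\pm=(\cos t,\pm\sin t)^\top$, where $\sin t=2\sqrt\epsilon$ and $t\le\pi/4$. With $w_k\sim N(0,1)$, let
\[
A^{(k)}=\mu(I+\gap\cdot v_\pm v_\pm^\top)+\sqrt\mu\,\bar\sigma\,w_k(e_1e_2^\top+e_2e_1^\top).
\]
Then $B^{1/2}X^*=v_\pm$ and $\sigma_*\le\bar\sigma$. Even up to sign, the two solutions are $4\sqrt\epsilon$ apart. A successful estimator therefore distinguishes the instances, and the laws of the $N$ samples have total variation distance at least $1/4$.

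The two means differ only in the off-diagonal entry, by $2\mu\,\gap\sin t\cos t$. So the Kullback--Leibler divergence per sample is at most $8\mu\,\gap^2\epsilon/\bar\sigma^2$. Pinsker's inequality gives $8N\mu\,\gap^2\epsilon/\bar\sigma^2\ge1/8$. \qed

\end{document}
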